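# Near-Optimal Regional Surveillance for an Unknown Pathogen

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for allocating epidemic surveillance take the disease parameters and the stage of the outbreak as input, although neither is known before the first case is found. We determine the worst-case cost of doing without them. Our setting is the early stage of a deterministic metapopulation epidemic with spatially uniform disease rates, symmetric travel flows, unit-cost tests, and a known prior on the source region. Let $n$ be the total population divided by that of the smallest region. We give a greedy algorithm that computes one sampling plan from the mobility network and the prior alone. For every pathogen, outbreak age, and budget, this plan comes within any fixed additive error of the optimal informed detection probability, using $O(\log^{3/2} n)$ times as many tests. Under repeated testing, an overhead of $O(\log^{5/2} n)$ makes it unlikely that an informed adaptive planner detects the outbreak even one round earlier. We prove that both exponents are optimal for fixed plans. Polynomial overhead can be necessary if flows are asymmetric, or if the goal is to detect many infected regions.

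**Keywords:** epidemic surveillance; metapopulation models; competitive analysis; reversible Markov chains

## 1 Introduction

A surveillance system must be in place before the outbreak that it is meant to catch. Its designer may know how people travel and where a pathogen is likely to appear. The designer does not know how transmissible the pathogen will be, or how long it will have circulated when samples are drawn.

Neagu et al. [1] formulate regional surveillance as an integer allocation problem on a metapopulation model. They convert mobility data and disease parameters into regional prevalences, and then approximately maximize the probability of a positive test. The guarantee holds for the prevalences supplied to the optimizer. The best regions to test change as infection moves through the network, so an allocation designed for one outbreak can be nearly useless for another.

This raises two questions: *1) can one allocation compete with the best allocation for every early outbreak?* and *2) how many additional tests does it need?* Splitting tests equally among $K$ regions can waste a factor $K$. Splitting them by population can waste a factor $n$, the total population divided by that of the smallest region.

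We answer both questions for early deterministic outbreaks with spatially uniform disease rates, unit-cost tests, and a known source prior. Our contributions are as follows.

- For symmetric flows, our algorithm SWEEPGREEDY computes a plan without disease parameters, outbreak age, or budget. With $O(\varepsilon^{-1}\log^{3/2}n)$ times the informed planner's budget, it loses at most $\varepsilon$ in detection probability (Theorem 6). A variant meets a prescribed detection probability with no additive loss (Theorem 8).
- Under repeated testing, the same plan with overhead $O(\varepsilon^{-1}\log^{5/2}n)$ is later than an informed adaptive planner with probability at most $\varepsilon$ (Theorem 7).
- For fixed $\varepsilon$, both overheads are optimal among fixed plans up to constant factors, even on trees (Theorems 10 and 11).
- Polynomial overhead can be necessary for asymmetric flows, and for the second objective of [1], the expected number of infected regions detected (Propositions 12 and 13).

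The upper bounds do not depend on the topology of the network or on the range of its travel rates.

## 2 Related Work

We draw on three bodies of work.

**Surveillance and Outbreak Detection:** Submodular optimization gives constant-factor guarantees for sensor placement [2] and for integer allocations [1, 3, 4]. Heavey et al. [5] give bicriteria guarantees for detection delay. These results take an outbreak model, or samples from it, as input. Mobility-based designs have also been evaluated numerically in a range of epidemic scenarios [6, 7]. We know of no earlier polylogarithmic bound on the cost of using one allocation for all scenarios.

**Robust Optimization:** Krause et al. [8] and He and Kempe [9] optimize a worst case over several submodular objectives. They compete with the best *single* solution, which may itself be poor in some scenario. We compete with a different optimum in each scenario, so the first difficulty is to show that a good common solution exists. The online median problem [10] has a similar aim when the unknown is the budget.

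**Heat Flow and Logarithmic Utility:** Sağlam [11] proved near log-convexity of heat flow in discrete time and conjectured a continuous-time version. Lemma 3 is an inequality of this kind. We use it as a tool, prove it in full, and claim no priority for it. Its proof combines Sağlam's use of conditioned walks with a flux perturbation of the sort used for thermodynamic uncertainty relations [12]. Our stopping rule is motivated by the competitive optimality of logarithmic investment [13]. Our lower bound estimates an analogue of the Shtarkov sum [14].

## 3 Preliminaries

For a nonnegative vector $\mathbf x$, write $|\mathbf x|=\sum_i x_i$.

**Mobility:** There are $K\ge2$ regions, with populations $N_i$ and total population $N$. Put
$$\pi_i=N_i/N,\qquad n=1/\min_i\pi_i,\qquad L=\ln n .$$
A person travels from $i$ to $j$ at rate $Q_{ij}$, and $Q_{ii}=-\sum_{j\ne i}Q_{ij}$. The network is connected. Flows are *balanced* if $\pi Q=0$, which keeps populations constant. They are *symmetric* if $N_iQ_{ij}=N_jQ_{ji}$. We assume symmetry unless stated otherwise.

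Let $P_t=e^{tQ}$ and $h_t(s,i)=P_t(s,i)/\pi_i$. Symmetry gives $h_t(s,i)=P_t(i,s)/\pi_s$, and hence
$$0\le h_t\le n,\qquad \sum_s\pi_sh_t(s,i)=1,\qquad h_{t+\tau}(s,i)=\sum_jP_\tau(i,j)\,h_t(s,j).\tag{1}$$
The *yield* of $\mathbf x\in\mathbb R_+^K$ against source $s$ at age $t$ is
$$Y_t^{\mathbf x}(s)=\sum_i x_i\,h_t(s,i).$$
In particular, $Y_t^\pi=1$.

**Source Prior:** The source is drawn from a known distribution $\mu$. Its divergence from the population distribution is
$$D=\sum_s\mu_s\ln(\mu_s/\pi_s)\in[0,L].$$

**Metapopulation SEIR Dynamics:** As in [1], the susceptible, exposed, and infectious counts, written as row vectors, obey
$$S_i'=-\beta\frac{S_iI_i}{N_i}+(SQ)_i,\quad E_i'=\beta\frac{S_iI_i}{N_i}-\sigma E_i+(EQ)_i,\quad I_i'=\sigma E_i-\gamma I_i+(IQ)_i,$$
with $\beta,\sigma,\gamma>0$. Initially, $\eta N$ people in region $s$ are exposed and everyone else is susceptible. Let $p_i(s)=I_i/N_i$ be the prevalence at the time of testing.

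Our upper bounds use only the following property of the dynamics.

**Definition 1 (Early outbreak).** An outbreak is *early* at age $t>0$, with size $a>0$, if for every possible source $s$ and every region $i$,
$$\tfrac12\,a\,h_t(s,i)\le p_i(s)\le\min\{a\,h_t(s,i),\tfrac12\}.\tag{2}$$

The nonlinear SEIR system has this property until susceptibles are appreciably depleted.

**Lemma 2.** *Let flows be balanced, and put $\delta(\tau)=\max_i(1-S_i(\tau)/N_i)$. If $\delta(t)\le\frac12$ and $(\beta+\sigma)\int_0^t\delta\le\ln2$, then (2) holds with $a=a(t)$, where*
$$\bar e'=\beta a-\sigma\bar e,\qquad a'=\sigma\bar e-\gamma a,\qquad (\bar e,a)(0)=(\eta,0).$$
*For a fixed network, fixed rates, and a bounded range of ages, these conditions hold for all sufficiently small $\eta$.*

*Proof.* The pair $(E,I)$ solves a cooperative linear system whose transmission coefficients $\beta S_i/N_i$ lie in $[\beta(1-\delta),\beta]$. Thus $N(\bar e,a)P_\tau(s,\cdot)$ is a supersolution, and $p_i\le ah_t(s,i)$. Also $p_i\le\delta(t)\le\frac12$.

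The quantity $(\beta+\sigma)\bar e-\beta a$ stays nonnegative, because its derivative at any zero is $\beta^2\bar e+\beta\gamma a>0$. Multiplying the supersolution by $\exp(-(\beta+\sigma)\int_0^\tau\delta)$ therefore gives a subsolution. This factor is at least $\frac12$, which proves the lower bound.

The same comparison for $N_i-S_i$ gives $\delta(\tau)\le n(\eta+\beta\int_0^\tau a)=O(\eta)$. ∎

## 4 Problem Formulation

A test costs one unit and, in region $i$, is positive with probability $p_i(s)$. Tests are independent given the source.

### 4.1 Detection without disease parameters

An *informed planner* knows the outbreak's parameters and age, and hence all the numbers $p_i(s)$. It does not see the draw of $s$. With $B$ tests it achieves
$$\mathrm{OPT}(B)=\max_{\mathbf x\in\mathbb Z_+^K,\ |\mathbf x|\le B}\ \sum_s\mu_s\Big(1-\prod_i(1-p_i(s))^{x_i}\Big).$$
When $\mu$ is a point mass, this is Detection Likelihood Maximization (DLM) from [1] with unit costs.

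A *plan* is a probability vector $\xi$ on the regions. Running it with $M$ tests means drawing $M$ test locations independently from $\xi$. Let $f(\xi,M)$ be its detection probability. For an early outbreak,
$$\Pr[\text{no positive test}\mid s]\le\exp\big(-\tfrac12Ma\,Y_t^\xi(s)\big).\tag{3}$$
The deterministic allocation $(\lceil M\xi_i\rceil)_i$ also satisfies (3), using at most $K$ additional tests.

> **BLIND DLM:** Given only the populations, $Q$, and $\mu$, find a plan $\xi$ such that $f(\xi,M)\ge\mathrm{OPT}(B)-\varepsilon$ for all early outbreaks and all budgets $B$, with the overhead $M/B$ as small as possible.

### 4.2 Repeated testing

Now suppose that testing occurs at ages $\tau_1<\dots<\tau_r$. At each of these ages the outbreak is early, with arbitrary sizes $a_1,\dots,a_r$. The plan draws $M$ tests from the same $\xi$ in every round. The informed planner uses $B$ tests per round and may relocate them adaptively.

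The plan is *overtaken* if the informed planner obtains a positive test in some round while all of the plan's tests, up to and including that round, are negative. The goal is to make this event unlikely for every schedule and outbreak.

## 5 Approach

By (1), the yield of any allocation at a given age can be reproduced at any one earlier age at the same cost. We first show that it can be reproduced at *all* earlier ages simultaneously, at $O(\sqrt L)$ times the cost. We then process ages from late to early, so that each purchase remains useful for the rest of the computation. An entropy bound limits the total purchase to $O(D)$.

### 5.1 Regularity of the mobility kernel

**Lemma 3.** *Let $A$ be a real symmetric matrix with nonnegative off-diagonal entries. Let $u,v$ be nonnegative Euclidean unit vectors with $\langle v,e^{tA}u\rangle>0$ for $t>0$, and put $F(t)=\ln\langle v,e^{tA}u\rangle$. Then $tF(t)$ is convex as a function of $t^2$, and $F(t)/t$ is nondecreasing.*

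*Proof.* The second derivative of $tF(t)$ with respect to $t^2$ is $(t^2F''+tF'-F)/(4t^3)$. We therefore fix $T>0$ and prove
$$T^2F''(T)+TF'(T)\ge F(T).\tag{4}$$
Adding $cI$ to $A$ adds $cT$ to both sides. By this observation and continuity, we may assume that all entries of $A,u,v$ are positive.

For $0\le\tau\le T$, put $u(\tau)=e^{\tau A}u$ and $v(\tau)=e^{(T-\tau)A}v$. With $Z=e^{F(T)}$, define
$$\rho_x=\frac{u_x(\tau)v_x(\tau)}Z,\qquad J_{xy}=\frac{u_x(\tau)A_{xy}v_y(\tau)}Z,\qquad H_{xy}=\frac{2J_{xy}J_{yx}}{J_{xy}+J_{yx}}.$$
Then $\rho$ is a probability vector, and $\rho_y'=\sum_x(J_{xy}-J_{yx})$. Since $H$ is symmetric, this equation also holds with $J^\theta=J+\theta H$ in place of $J$. The entries of $J^\theta$ are positive for $|\theta|<\frac12$. All double sums below include $x=y$.

Let $c(\tau)=\exp((T-\tau)e^\theta A)v$. Using $\ln z\le z-1$,
$$\frac{d}{d\tau}\sum_x\rho_x\ln c_x=\sum_{x,y}\Big(J^\theta_{xy}\ln\frac{c_y}{c_x}-e^\theta\rho_xA_{xy}\frac{c_y}{c_x}\Big)\le-\sum_{x,y}J^\theta_{xy}\Big(1+\theta+\ln\frac{\rho_xA_{xy}}{J^\theta_{xy}}\Big).$$
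Jensen's inequality gives $F(e^\theta T)\ge\sum_x\rho_x(0)\ln\big(u_xc_x(0)/\rho_x(0)\big)$. Combining the two inequalities,
$$F(e^\theta T)\ge C+\int_0^T\sum_{x,y}J^\theta_{xy}\Big(1+\theta+\ln\frac{\rho_xA_{xy}}{J^\theta_{xy}}\Big)d\tau,$$
where $C$ does not depend on $\theta$. Both inequalities are equalities at $\theta=0$. Comparing second derivatives there gives
$$T^2F''(T)+TF'(T)\ge\int_0^T\sum_{x,y}\Big(2H_{xy}-\frac{H_{xy}^2}{J_{xy}}\Big)d\tau=\int_0^T\sum_{x,y}H_{xy}\,d\tau.\tag{5}$$
The equality follows by pairing $(x,y)$ with $(y,x)$.

For $p,q>0$,
$$\frac{2pq}{p+q}=\frac{p+q}2-\frac{(p-q)^2}{2(p+q)}\ge\frac{p+q}2-\frac{p-q}4\ln\frac pq .$$
Put $G(\tau)=\sum_x\rho_x\ln(v_x(\tau)/u_x(\tau))$. Differentiating and using the symmetry of $A$,
$$G'=\sum_{x,y}J_{xy}\ln\frac{J_{xy}}{J_{yx}}-2\sum_{x,y}J_{xy}.$$
Thus $\sum_{x,y}H_{xy}\ge-G'/2$, and the right side of (5) is at least $(G(0)-G(T))/2$. Jensen's inequality gives
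$$G(0)\ge-\ln\sum_x\frac{u_x^2}{Z}=\ln Z,\qquad -G(T)\ge-\ln\sum_x\frac{v_x^2}{Z}=\ln Z.$$
This proves (4).

Finally, $\langle v,e^{tA}u\rangle$ is analytic and not identically zero, so $tF(t)\to0$ as $t\downarrow0$. By convexity, $tF(t)/t^2$ is nondecreasing. ∎

### 5.2 Allocations that remain useful at earlier ages

Let $q=\max_i|Q_{ii}|$, and let $\lambda_*$ be the spectral gap of $-Q$. Define a grid of ages by
$$t_0=0,\qquad t_1=\frac{\ln2}{q},\qquad t_{k+1}=\Big(1+\frac{\ln2}{L}\Big)t_k\quad(k\ge1).$$
Let $R$ be the first index with $t_R\ge L/\lambda_*$. The spectral bound $h_t\le1+ne^{-\lambda_*t}$ shows that
$$h_t\le2\qquad\text{for }t\ge t_R.\tag{6}$$

With $m=\lceil\sqrt L/2\rceil$, define
$$\mathbf w(i,T)=\pi+2\sum_{j=0}^mP_{jT/m}(i,\cdot),\qquad |\mathbf w(i,T)|=2m+3\le\sqrt L+5.$$
Apart from a population-proportional term, this allocation samples where a traveler starting in $i$ would be at $m+1$ evenly spaced times.

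**Lemma 4 (Persistence).** *For every $k<R$, every $t\in[0,t_{k+1}]$, and all regions $s,i$,*
$$Y_t^{\mathbf w(i,t_k)}(s)\ge h_{t_k}(s,i).$$

*Proof.* Write $T=t_k$ and $h_t=h_t(s,i)$. By (1), the left side equals $1+2\sum_{j=0}^mh_{t+jT/m}$. If $k=0$, the claim follows from $h_t\ge e^{-qt}h_0\ge h_0/2$. We may therefore assume that $T>0$ and $h_T\ge1$.

Apply Lemma 3 to $A_{xy}=\sqrt{\pi_x/\pi_y}\,Q_{xy}$ and the coordinate vectors of $s$ and $i$. Then $F(t)=\ln(\sqrt{\pi_s\pi_i}\,h_t)$, and $F(T)\ge-L$.

If $T\le t\le t_{k+1}$, then $F(t)\ge(t/T)F(T)\ge F(T)-\ln2$. The term $j=0$ suffices.

Suppose that $t<T$. If $T$ is one of the points $t+jT/m$, we are done. Otherwise, two consecutive points satisfy $0<t_-<T<t_+$. Choose $\theta\in(0,1)$ with $\theta t_-^2+(1-\theta)t_+^2=T^2$, and put $\bar t=\theta t_-+(1-\theta)t_+$. Then
$$T^2-\bar t^2=\theta(1-\theta)\frac{T^2}{m^2}\le\frac{T^2}{4m^2},\qquad\text{so}\qquad 1\le\frac T{\bar t}\le1+\frac1{6m^2}.$$
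Convexity gives $TF(T)\le\bar t\max\{F(t_-),F(t_+)\}$. Consequently,
$$\max\{F(t_-),F(t_+)\}\ge F(T)-\frac L{6m^2}\ge F(T)-\frac23>F(T)-\ln2.$$
One of these two terms suffices. ∎

### 5.3 The algorithm SWEEPGREEDY

The algorithm maintains an allocation $\mathbf y$ and a guaranteed yield $b_s$ for each source. It makes a purchase whenever some region offers a large yield relative to these guarantees.

> **Algorithm 1: SWEEPGREEDY**
>
> **Input:** populations, travel rates $Q$, source prior $\mu$
> **Output:** plan $\xi$
>
> 1. Set $\mathbf y\leftarrow3\pi$, and $b_s\leftarrow3$ for all $s$.
> 2. For $k=R-1,\dots,0$, while some region $i$ has $\sum_s\mu_sh_{t_k}(s,i)/b_s>1$:
>    - Set $z\leftarrow\min\{b_s/h_{t_k}(s,i):h_{t_k}(s,i)>0\}$.
>    - Set $b_s\leftarrow b_s+z\,h_{t_k}(s,i)$ for all $s$.
>    - Set $\mathbf y\leftarrow\mathbf y+z\,\mathbf w(i,t_k)$.
> 3. Return $\xi=\mathbf y/|\mathbf y|$.

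Put
$$\Lambda=3+3D(\sqrt L+5)=O(\log^{3/2}n).$$

**Theorem 5 (Simultaneous yield guarantee).** *On a symmetric network, SWEEPGREEDY makes at most $K\log_2(1+nD)$ purchases. There are nonincreasing functions $b_s:[0,\infty)\to[3,3+3nD]$ such that, for all $t,s$ and $\mathbf x\ge0$,*
$$Y_t^\xi(s)\ge\frac{b_s(t)}\Lambda,\qquad\qquad\sum_s\mu_s\frac{Y_t^{\mathbf x}(s)}{b_s(t)}\le|\mathbf x|.\tag{7}$$

*Proof.* Let $X$ be the sum of the step sizes $z$ so far, and let $\Phi=\sum_s\mu_s\ln(b_s/3)$. At each purchase, $zh_{t_k}(s,i)/b_s\in[0,1]$. Since $\ln(1+y)\ge y\ln2$ on this interval, $\Phi$ increases by at least $z\ln2$.

By (1), $\sum_s\pi_sb_s=3+X$. Jensen's inequality now gives
$$X\ln2\le\Phi=D+\sum_s\mu_s\ln\frac{\pi_sb_s}{3\mu_s}\le D+\ln\Big(1+\frac X3\Big)\le D+\frac X3 .$$
Thus $X\le3D$ throughout the run. It follows that $|\mathbf y|\le\Lambda$ and $b_s\le3+3nD$. Every purchase doubles some $b_s$, which bounds the number of purchases.

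For $t\in[t_k,t_{k+1})$ with $k<R$, let $b_s(t)$ be the value of $b_s$ at the end of stage $k$. For $t\ge t_R$, let $b_s(t)=3$. Every purchase made by the end of stage $k$ has grid index at least $k$. Lemma 4 therefore gives $Y_t^{\mathbf y}(s)\ge b_s(t)$, proving the first inequality.

At $t=t_k$ with $k<R$, the second inequality follows from the stopping rule and linearity. It extends to $t\in[t_k,t_{k+1})$ because $Y_t^{\mathbf x}=Y_{t_k}^{\mathbf xP_{t-t_k}}$ and $|\mathbf xP_{t-t_k}|=|\mathbf x|$. For $t\ge t_R$, it follows from (6). ∎

There are $R=O(L\log(2+qL/\lambda_*))$ stages, which is polynomial in the length of a rational input. The algorithm thus uses polynomially many arithmetic operations and matrix exponentials.

### 5.4 Detection guarantees

**Theorem 6 (One plan for all early outbreaks).** *On a symmetric network, the plan returned by SWEEPGREEDY satisfies*
$$f(\xi,M)\ge\mathrm{OPT}(B)-\frac{\Lambda B}{M}$$
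*for every early outbreak and all positive integers $B,M$.*

*Proof.* Run an optimal informed allocation $\mathbf x$ alongside the plan. Given $s$, the probability that $\mathbf x$ detects and the plan does not is at most
$$aY_t^{\mathbf x}(s)\exp\Big(-\frac{Ma\,b_s(t)}{2\Lambda}\Big)\le\frac{2\Lambda}{eM}\cdot\frac{Y_t^{\mathbf x}(s)}{b_s(t)}.$$
Here we used (2), (3), (7), and $ae^{-ca}\le1/(ec)$. Average over $s$ and apply (7). ∎

**Theorem 7 (Repeated testing).** *On a symmetric network, for every schedule of early rounds, the same plan is overtaken with probability at most $2(1+L)\Lambda B/M$.*

*Proof.* Condition on the informed planner's internal randomness. Until its first positive test it sees only negatives, so it follows a fixed sequence $\mathbf x_1,\dots,\mathbf x_r$.

Put $A_j=a_1+\dots+a_j$ and $\kappa=M/(2\Lambda)$. Since $b_s$ is nonincreasing, the plan misses source $s$ through round $j$ with probability at most $e^{-\kappa A_jb_s(\tau_j)}$. Define
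$$b^*=3+3nD,\qquad\Psi(A)=\max_{3\le b\le b^*}be^{-\kappa Ab}.$$
The function $\Psi$ is nonincreasing. A union bound and (7) bound the overtaking probability by
$$\sum_j\sum_s\mu_sa_jY_{\tau_j}^{\mathbf x_j}(s)e^{-\kappa A_jb_s(\tau_j)}\le B\sum_ja_j\Psi(A_j)\le B\int_0^\infty\Psi(A)\,dA.$$
The maximizer in $\Psi(A)$ is the point of $[3,b^*]$ nearest to $1/(\kappa A)$. Integrating over the three resulting ranges gives
$$\int_0^\infty\Psi=\frac1\kappa\Big(1+\frac{\ln(1+nD)}e\Big)\le\frac{1+L}\kappa,$$
since $1+nD\le n^2$. ∎

In both theorems, $\Lambda$ can be replaced by the final value of $|\mathbf y|$. The algorithm therefore certifies its own overhead on each instance.

### 5.5 Meeting a prescribed detection probability

If a target such as 99% is specified in advance, no additive loss is needed.

**Theorem 8.** *For every symmetric network, prior, and $\alpha\in(0,1)$, there is a plan $\xi$ with the following property. For every early outbreak with $\mathrm{OPT}(B)\ge\alpha$, we have $f(\xi,M)\ge\alpha$ whenever*
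$$M\ge8\big[1+(\sqrt L+5)(1+\log_2n)\big]B.$$

*Proof.* Let $z(t)$ be the minimum of $|\mathbf x|$ over real $\mathbf x\ge0$ satisfying
$$\sum_s\mu_s\big(1-e^{-Y_t^{\mathbf x}(s)}\big)\ge\alpha.\tag{8}$$
By (1), $z$ is nondecreasing and takes values in $[\ell/n,\ell]$, where $\ell=-\ln(1-\alpha)$.

Group the indices $k<R$ by $\lfloor\log_2(\ell/z(t_k))\rfloor$. Start with $\mathbf y=\pi$. For each group, take its largest index $k$ and a minimizer $\mathbf x$ at $t_k$, and add $\sum_i(x_i/|\mathbf x|)\mathbf w(i,t_k)$ to $\mathbf y$. There are at most $1+\log_2n$ groups, so $M\ge8|\mathbf y|B$. Set $\xi=\mathbf y/|\mathbf y|$.

We claim that $2z(t)\mathbf y$ satisfies (8) at every age $t$. For $t\in[t_k,t_{k+1})$ with $k<R$, the largest index $k'$ in the group of $k$ has $z(t_{k'})\le2z(t_k)\le2z(t)$, and Lemma 4 gives the claim. For $t\ge t_R$, it follows from (6) and $Y_t^{\mathbf y}\ge1$.

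Since $1-p\ge e^{-2p}$ for $0\le p\le\frac12$, the hypothesis $\mathrm{OPT}(B)\ge\alpha$ implies $z(t)\le2aB$. Hence $\frac12Ma\,\xi\ge2z(t)\mathbf y$, and (3) completes the proof. ∎

## 6 Matching Lower Bounds

We construct a network with many short time windows, each of which calls for testing a different region.

**Lemma 9.** *For large $d$ and $1\le k\le d$, there are a symmetric tree network, a region $s$, and a time $T$ with $L=\Theta(d)$ and $\ln(1/\pi_s)=\Theta(k+\log d)$, such that every plan $\xi$ has an age $t\in[1,T]$ with*
$$\sum_i\xi_iP_t(i,s)\le\frac{800}{k\sqrt d}\,\max_iP_t(i,s).$$

*Proof.* Let $T=3d\,16^k$. Populations are specified up to a common scale. Region $s$ has population $1$ and is joined to a reservoir $o$ of population $T$. The rates are $Q_{so}=1$ and $Q_{os}=1/T$.

For $\ell=1,\dots,k$, attach a path $s=v_{\ell,0},v_{\ell,1},\dots,v_{\ell,d}$, where $v_{\ell,j}$ has population $2^{-j}$. Each edge of this path has rate $16^{-\ell}$ toward $s$ and half that rate away from $s$. Flows are symmetric and the total population lies in $[T,2T]$. This gives the stated orders of $L$ and $\ln(1/\pi_s)$.

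*Each region has small total yield.* The integral $\int_0^TP_t(i,s)\,dt$ is the expected number of jumps $s\to o$ by time $T$. There is a jump $o\to s$ between any two of them, and the expected number of those jumps is at most one. Therefore
$$\int_0^TP_t(i,s)\,dt\le2\qquad\text{for every }i.\tag{9}$$

*The best region at each age has large total yield.* Measure time on path $\ell$ in units of $16^\ell$. The time to reach $s$ from $v_{\ell,j}$ is a sum of $j$ independent one-edge passage times. Each has mean at least $1$. Each is also stochastically dominated by the busy period of an M/M/1 queue with arrival rate $\frac12$ and service rate $1$, which has mean $2$ and second moment $16$. The hitting time thus has variance at most $16d$, and its mean $\theta_j$ satisfies
$$j\le\theta_j\le2j,\qquad\theta_{j+1}-\theta_j\ge1.$$

Choose indices $j\in[d/2,d]$ spaced $\lceil18\sqrt d\rceil$ apart. For large $d$ there are at least $\sqrt d/40$ of them. In the original time units, define
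$$W_{\ell,j}=16^\ell\,[\theta_j-8\sqrt d,\ \theta_j+9\sqrt d]\subseteq16^\ell\,[d/4,3d].$$
These windows are pairwise disjoint and lie in $[1,T]$.

By Chebyshev's inequality, a walk from $v_{\ell,j}$ first reaches $s$ within $16^\ell\cdot8\sqrt d$ of its mean hitting time with probability at least $\frac34$. It then stays at $s$ for one original time unit with probability at least $e^{-2}$. Hence $\int_{W_{\ell,j}}P_t(v_{\ell,j},s)\,dt\ge\frac34e^{-2}>\frac1{10}$. Summing over the windows,
$$\int_1^T\max_iP_t(i,s)\,dt\ge\frac{k\sqrt d}{400}.$$
Comparison with the $\xi$-average of (9) proves the lemma. ∎

**Theorem 10 (The exponent 3/2 is optimal).** *Fix $\varepsilon\in(0,\frac12)$ and rates $\beta,\sigma,\gamma$. Take the network of Lemma 9 with known source $s$, and let $B$ be sufficiently large. For every allocation, possibly random, of*
$$M\le\frac{\varepsilon\,k\sqrt d}{1600\ln(1/\varepsilon)}\,B$$
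*tests, there is an early SEIR outbreak with these rates that the allocation detects with probability at most $\varepsilon$, while $\mathrm{OPT}(B)\ge1-\varepsilon$.*

*Proof.* Let $\xi$ be the expected allocation divided by $M$, and take $t$ from Lemma 9. Put $h^*=\max_ih_t(s,i)\ge1$. Choose the seed $\eta$ so that $a(t)=2\ln(1/\varepsilon)/(Bh^*)$. Since $a(t)/\eta$ is bounded away from zero on $[1,T]$, we have $\eta=O(1/B)$. By Lemma 2, the outbreak is early for large $B$.

Placing all $B$ tests in a maximizing region detects with probability at least $1-e^{-Bah^*/2}=1-\varepsilon$. The given allocation detects with probability at most $MaY_t^\xi(s)\le800Mah^*/(k\sqrt d)\le\varepsilon$. ∎

Taking $k=d$ shows that overhead $\Omega(\log^{3/2}n)$ is necessary. Taking $\log d\le k\le d$ shows that the finer bound $O(D\sqrt L)$ is also tight throughout that range. The theorem likewise shows that Theorem 8 is tight for each fixed $\alpha$.

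**Theorem 11 (The exponent 5/2 is optimal).** *For each $\varepsilon\in(0,\frac12)$ there is $c_\varepsilon>0$ with the following property. For every large $d$, there are a symmetric tree network with $L=\Theta(d)$ and a prior such that, for sufficiently large $B$, every plan with $M\le c_\varepsilon d^{5/2}B$ is overtaken with probability at least $1-2\varepsilon$ on some SEIR outbreak and schedule of early rounds.*

*Proof.* Take $d$ copies of the network in Lemma 9 with $k=d$, and multiply the populations in copy $j$ by $2^j$. Then $L=\Theta(d)$. Let $\mu$ be uniform on the copies $s_1,\dots,s_d$ of $s$.

We first analyze a limiting instance in which the copies are disconnected and all $d$ rounds have the same age. Let $P_t$ denote the kernel of one copy. The yield of region $i$ against $s_j$ is $C2^{-j}P_t(i,s)$ inside copy $j$ and zero outside it, for a constant $C$ independent of $j$.

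Add the weights that $\xi$ gives to corresponding regions, and apply Lemma 9 to the result. This gives an age $t$ at which
$$\sum_jU_j\le800\,d^{-3/2}U^*,\qquad\text{where }U_j=\sum_{i\text{ in copy }j}\xi_iP_t(i,s),\quad U^*=\max_iP_t(i,s).$$
Put $\lambda=2\ln(1/\varepsilon)$ and $a_j=2^j\lambda/(BCU^*)$.

In round $j$, the informed planner tests the best region of copy $j$. It detects source $s_j$ by that round with probability at least $1-\varepsilon$. Since $a_1+\dots+a_j\le2a_j$, the plan does so with probability at most $2\lambda MU_j/(BU^*)$. The average of this bound over $j$ is at most $1600\lambda M/(Bd^{5/2})$. This is at most $\varepsilon/2$ for $c_\varepsilon=\varepsilon/(3200\lambda)$.

To obtain an actual instance, join the reservoirs in a path with symmetric flows $\Delta>0$, and test at ages $t+j\Delta$. Take disease rates $(\beta_0,\sigma_0,\gamma_0)/\Delta$, where the linear system of Lemma 2 with rates $(\beta_0,\sigma_0,\gamma_0)$ has dominant eigenvalue $\ln2$. Choose the seed so that $a(t)=\lambda/(BCU^*)$.

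As $\Delta\to0$, the kernels converge to those above and $a(t+j\Delta)/a(t)\to2^j$, uniformly for $t\in[1,T]$. The estimates depend only on the kernels and on the bounded products $Ba_j$ and $Ma_j$. They therefore change by $o(1)$, uniformly in $\xi,B,M$. Fix $\Delta$ so that the total change is at most $\varepsilon/2$. For large $B$, Lemma 2 makes every round early. ∎

## 7 Discussion and Robustness

The guarantees depend both on symmetric flows and on the detection objective.

**Proposition 12 (Asymmetric flows).** *There is a balanced network with $n=K$ on which BLIND DLM requires overhead $\Omega(\sqrt K)$ for each fixed $\varepsilon<1$.*

*Proof.* Take a directed cycle with equal populations, unit rates, and a known source. The integral $\int_0^KP_t(s,i)\,dt$ counts the expected departures from $i$, so it is at most $2$. For $t\le K$, Chebyshev's inequality for the Poisson number of jumps gives $\max_iP_t(s,i)\ge3/(20\sqrt K)$. Every plan therefore has an age in $[1,K]$ with $Y_t^\xi(s)=O(K^{-1/2})\max_ih_t(s,i)$. The argument of Theorem 10 applies, since Lemma 2 needs only balance. ∎

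The second objective of [1], called ENCD, counts the infected regions detected. Averaged over sources, it is $\sum_s\mu_s\sum_i(1-(1-p_i(s))^{x_i})$.

**Proposition 13 (Counting infected regions).** *There are symmetric networks with $n\le K^2$, and source priors, on which attaining a fixed positive fraction of the informed ENCD optimum for all early outbreaks requires overhead $\Omega(K^{1/3})$.*

*Proof.* Take $r$ stars. Each has a center of population $r^2$, joined to $r^2$ leaves of population $1$ and to a reservoir of population $r^4$. Leaf-to-center and center-to-reservoir rates are $1$, and the reverse rates are $r^{-2}$. Multiply all rates in star $\ell$ by $\Delta^\ell$. Connect the reservoirs by symmetric flows whose effect is negligible up to time $\Delta^{-r}$. Then $K=r(r^2+2)$ and $n=r^2K$. Let $\mu$ be uniform on the centers $s_j$.

Consider age $t=\Delta^{-\ell}$. As $\Delta\to0$, faster stars have mixed and slower stars have not moved. For small $\Delta$, we thus have $P_t(i,s_j)\le r^{-2}$, except when $i=s_j$, or when $j=\ell$ and $i$ lies in star $\ell$. Each leaf $i$ of star $\ell$ has $P_t(i,s_\ell)\ge(1-e^{-1})e^{-2}-o(1)\ge\frac1{12}$.

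Choose the seed so that $ah_t(s_j,i)=(r^2/B)P_t(i,s_j)$. The outbreak is early for large $B$. Spreading $B$ tests over the leaves of star $\ell$ detects $\Omega(r^2)$ regions in expectation when the source is $s_\ell$. The informed optimum is therefore $\Omega(r)$.

An allocation of $\lambda B$ tests gives some star $\ell$ at most $\lambda B/r$ tests in expectation. At the corresponding age, the source region itself contributes at most $1$ to the objective. Tests in star $\ell$ against source $s_\ell$ contribute at most $\lambda$, and all remaining terms contribute at most $\lambda$. Thus $\lambda=\Omega(r)$ is necessary. ∎

### 7.1 Modeling assumptions and deployment

If test costs differ by a factor of at most $\chi$, the upper bounds hold for monetary budgets with a further factor $\chi$. Condition (2) places no restriction on the growth curve, so the upper bounds also cover other disease models that satisfy it.

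We assume that disease rates are the same in all regions and that infection does not alter travel. We make no claim about outbreaks past the early stage, or about stochastic outbreaks with only a few infected individuals. The bounds are worst-case orders of growth, and their constants have not been optimized. On a small network they may be no better than the trivial factor $K$. We have not evaluated the algorithm on mobility data.

## 8 Conclusion

For early deterministic outbreaks on symmetric networks, a surveillance plan can be fixed before the pathogen is known. Given the network and a source prior, the worst-case overhead of a fixed plan is $\Theta(\log^{3/2}n)$ for matching the informed detection probability. It is $\Theta(\log^{5/2}n)$ for keeping pace with an informed adaptive planner. Both statements allow any fixed error, and one greedy algorithm attains both bounds. Whether comparable guarantees hold for stochastic transmission remains open.
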